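# A Nearly Sharp Lower Bound for Guessing Rectangles in $[0,1]^d$

Claude

*Autonomous unpublished manuscript*

Keywords: Rectangle, Learning, Guessing, Dispersion

**Abstract.** An unknown axis parallel rectangle in $[0,1]^d$ is to be guessed from membership answers at $m$ points fixed in advance. For $d\ge2$ and $m\ge3d$ we show that the smallest possible worst-case error is $(d/m)\Lambda^{1+o(1)}$, where $\Lambda=\min\{d,\log(m/d)\}$ and $o(1)$ refers to $\Lambda\to\infty$. The new part is the lower bound. It shows that random sample points are optimal up to a factor $\Lambda^{o(1)}$ as long as $m\le de^d$, and that for larger $m$ the best error is $d^{2+o(1)}/m$. Two stages of sampling achieve $O(d\log d/m)$ once $m$ is large in terms of $d$.

## 1. Introduction

This paper is about the following question.

"If all $m$ sample points must be chosen before any answer is seen, how accurately can an axis parallel rectangle in $[0,1]^d$ be guessed?"

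OHTSUKI *et al.* (2000) studied it for $d=2$ and reached the error $O(m^{-2/3})$. They left two problems: to treat higher dimensions, and to estimate the inevitable error more sharply. We answer both, up to a factor of lower order, by proving that the inevitable error is

$$\frac dm\,\Lambda^{1+o(1)},\qquad \Lambda=\min\{d,\log(m/d)\}.$$

Thus a careful design gains little over random points until $m$ is exponential in $d$. After that point the error is essentially quadratic in $d$.

The closest earlier work concerns the *dispersion* of a point set, which is the largest volume of an open axis parallel rectangle that avoids it. Let $\mathrm{disp}(m,d)$ be its minimum over sets of $m$ points. For fixed $d$ it has order $1/m$ (see ROTE and TICHY, 1996). Put $\lambda_d=\lim_m m\,\mathrm{disp}(m,d)$. BUKH and CHAO (2022) proved $2d/e\le\lambda_d=O(d^2\log d)$. WENGIEL (2026, Eq. (1.1) and Theorem 1.6) proved

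$$\mathrm{disp}(m,d)\le\lambda_d/m\ \text{ for all } m,\qquad \lambda_d=O(d\log d). \tag{1}$$

An empty rectangle cannot be told from a tiny one, so half the dispersion is a lower bound for guessing. By (1), this argument can never give more than $O(d\log d/m)$. We know of no earlier lower bound for guessing that exceeds the order $d/m$.

Our proof finds two nested rectangles whose difference has large volume and contains no sample point. It is therefore also a lower bound for $\varepsilon$-nets under Lebesgue measure. The $\varepsilon$-net lower bounds of PACH and TARDOS (2013), and the query lower bounds for rectangles of BLACK *et al.* (2026), use specially constructed finite ground sets instead.

We borrow three devices. Emptying a random rectangle by shaving its faces comes from BUKH and CHAO (2022). Splitting the problem into many threshold problems is standard in learning theory. The prediction rule in Section 3 is the weighted majority rule of LITTLESTONE and WARMUTH (1994).

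The model is as follows. Let $\mathscr P_d$ be the set of closed axis parallel rectangles in $[0,1]^d$. A *1-stage algorithm* $\mathscr A$ fixes $m$ points and is told which of them lie in the unknown $c\in\mathscr P_d$. From these answers it outputs a measurable set $\mathscr A(c)$.

**Definition 1**

$$e_d(m)\overset{def}{=}\inf_{\mathscr A}\ \sup_{c\in\mathscr P_d}\mathrm{vol}(c\,\triangle\,\mathscr A(c)),$$

*where $\mathscr A$ ranges over the 1-stage algorithms with $m$ sample points.* □

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $|X|$ is the size of a finite set $X$. We assume $d\ge2$ and $m\ge3d$.

Two algorithms built from known results give the upper bounds.

The algorithm $\mathscr A_0$ uses a set of independent uniform points and outputs any consistent rectangle. The $\varepsilon$-net theorem (HAUSSLER and WELZL, 1987; BLUMER *et al.*, 1989) says that, for $m\ge8/\varepsilon$, the points miss some set $c\triangle c'$ of volume above $\varepsilon$ with probability at most $2\Pi\,2^{-\varepsilon m/2}$. Here $\Pi$ is the largest number of traces of such sets on $2m$ points. Rectangles have VC dimension $2d$, so $\Pi\le(em/d)^{4d}$. Hence most choices of the points give the worst error $O((d/m)\log(m/d))$.

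The algorithm $\mathscr A_1$ uses a set of minimal dispersion. As in OHTSUKI *et al.* (2000), it outputs the smallest rectangle containing the positive points, or the empty set if there are none. The rest of $c$ is covered by $2d$ rectangles without sample points. By (1), the error is $O(d^2\log d/m)$.

The next section states that the better of these two algorithms is always nearly optimal.

## 2. A Lower Bound for Every Sampling Method

**Theorem 1** *There is an absolute constant $C$, and for each $\gamma\in(0,1)$ a constant $\alpha_\gamma>0$, such that for all $d\ge2$ and $m\ge3d$*

$$\alpha_\gamma\,\frac dm\,\Lambda^{1-\gamma}\ \le\ e_d(m)\ \le\ C\,\frac dm\,\min\{\log(m/d),\ d\log d\},$$

*where $\Lambda=\min\{d,\log(m/d)\}$.*

The right side is at most $C(d/m)\Lambda\log(e\Lambda)$, so the two bounds agree up to $\Lambda^{o(1)}$.

We need long empty gaps at many faces of one rectangle simultaneously. The following theorem supplies them, because its random rectangle does not depend on the point set. It is proved in Sections 3 and 4.

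**Theorem 2** *For each integer $T\ge1$ there are $\alpha>0$ and $b_0$ with the following property. Let $b\ge b_0$ be an integer and $d_0=(T+1)b^{T+4}$. There is a random axis parallel rectangle $B^*\subset[0,1]^{d_0}$ such that, for every $M\ge\exp(b^{T+5})$ and every set $P\subset[0,1]^{d_0}\times[0,1]$ of at most $M$ points, with probability at least $1/2$ some open interval $I\subset(0,1)$ satisfies*

$$P\cap(B^*\times I)=\emptyset,\qquad \mathrm{vol}(B^*\times I)\ge\alpha b^T/M .$$

⟨Proof of Theorem 1⟩

The upper bound was shown in Section 1. For the lower bound, fix a set $P$ of $m$ sample points.

Suppose that $c\subset c'$ are rectangles and $c'\setminus c$ avoids $P$. They produce the same answers, so the error on one of them is at least $\mathrm{vol}(c'\setminus c)/2$. They need not be closed: a rectangle of positive volume contains closed rectangles of almost the same volume with the same points of $P$.

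Choose $T$ with $5/(T+5)\le\gamma$, and put $b=\lfloor\Lambda^{1/(T+5)}\rfloor$.

(Case 1) $[\,b\ge\max\{b_0,2T+2\}\,]$

Take $d_0$ from Theorem 2. Then $d_0\le d/2$. Put

$$d_1=d-d_0,\qquad \theta=1-1/d_1,\qquad M=2m/d_1,\qquad K=\alpha b^T.$$

We have $M\ge e^\Lambda\ge\exp(b^{T+5})$. Call the last $d_1$ coordinates $t_1,\dots,t_{d_1}$.

Choose $S\subset[d_1]$ uniformly at random. For $i\in S$, let $P_i$ consist of the points of $P$ with $t_i>\theta$ and with $t_l\le\theta$ for all $l\notin S$. A point with exactly $r$ coordinates $t_l>\theta$ lies on average in $r2^{-r}\le1/2$ of these sets. Therefore

$$\mathbb E\Big[\,|S|-\frac1M\sum_{i\in S}|P_i|\,\Big]\ge\frac{d_1}4 .$$

So we can fix $S$ such that at least $d_1/4$ indices $i\in S$ have $|P_i|\le M$.

Apply Theorem 2 to each of these sets, using the first $d_0$ coordinates and the coordinate $t_i$, rescaled from $[\theta,1]$ to $[0,1]$. By averaging, one rectangle $B^*$ succeeds for a set $S'$ of at least $d_1/8$ indices. For $i\in S'$ we obtain $(u_i,v_i)\subset(\theta,1)$ such that no point of $P_i$ lies over $B^*$ with $u_i<t_i<v_i$, and

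$$\mathrm{vol}(B^*)(v_i-u_i)\ge K/(Md_1)=K/(2m).$$

Define

$$c=B^*\times\prod_{i\in S'}[0,u_i]\times\prod_{i\notin S'}[0,\theta],\qquad c'=B^*\times\prod_{i\in S'}[0,v_i)\times\prod_{i\notin S'}[0,\theta].$$

A point of $P$ in $c'\setminus c$ would belong to $P_i$ and have $u_i<t_i<v_i$ for some $i\in S'$. Hence there is no such point. Moreover,

$$\mathrm{vol}(c'\setminus c)\ge\sum_{i\in S'}\mathrm{vol}(B^*)(v_i-u_i)\,\theta^{d_1-1}\ge\frac{Kd}{32\,e\,m}.$$

Since $b^T\ge2^{-T}\Lambda^{1-\gamma}$, this is the required bound.

(Case 2) $[\,b<\max\{b_0,2T+2\}\,]$

Now $\Lambda$ is bounded in terms of $\gamma$. Repeat the argument with $d_0=0$ and $K=1/2$. In place of Theorem 2, use the fact that at most $M$ points in $[0,1]$ leave a gap of length at least $1/(2M)$. □

## 3. Points Near the Faces Cannot Be Predicted

To prove Theorem 2, we divide the last coordinate into windows. We then shave random slices off a rectangle until some window is empty. A slice is useful for a window if it removes much more than its share of the remaining points. The lemma below shows that the useful slices of many windows cannot all lie at the same few faces.

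In Sections 3 and 4, $T$ is fixed and $b$ is large in terms of $T$. Constants in $O(\,)$ depend only on $T$, and $o(1)$ refers to $b\to\infty$.

Put $L=\lceil\log b\rceil$ and $g=bL^6$. Fix $R\in\{0,\dots,T\}$ and put

$$n=b^{R+3},\qquad q=b^{R+2},\qquad s=b^RL^2 .$$

For $0\le r\le R$ put

$$h_r=g^r,\qquad k_r=b^{R-r},\qquad N_r=bk_rh_r=b^{R+1}L^{6r},\qquad \varepsilon_r=100^{\,r-T-1}.$$

Note that $k_rh_r/q=N_r/n=L^{6r}/b^2$.

For $x\in[q]^n$ let $B_x=\{p\in[q]^n:\ p_j\ge x_j\text{ for all }j\}$. The *depth* of $p\in B_x$ at the face $j$ is $p_j-x_j$.

- A point $p\in B_x$ is *regular* if, for every $r$, it has depth less than $h_r$ at no more than $bh_rL^2$ faces.
- A face $j$ is *$r$-heavy* for a nonempty set $Q\subset B_x$ if at least $L^4(h_r/q)|Q|$ points of $Q$ have depth less than $h_r$ at $j$. It is *heavy* if it is $r$-heavy for some $r$.

**Lemma 1** *Let $(F_a)_{a\in A}$ be a finite nonempty family of subsets of $[q]^n$, and let $V>0$. Suppose that no point lies in $F_a$ for more than $e^s|A|/V$ indices $a$.*

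*Call $x$ stuck if $|B_x|\le V$ and there is a set $J(x)\subset[n]$, with $|J(x)|\le\varepsilon_0n$, for which at least $e^{-s}|A|$ indices $a$ satisfy both of the following conditions.*

*(i) $|F_a\cap B_x|\le b^T$.*

*(ii) Some nonempty set $Q_{x,a}\subset F_a\cap B_x$, consisting of at most $b^R$ regular points, has all its heavy faces in $J(x)$.*

*Then at most $e^{-s}q^n$ points $x$ are stuck.*

⟨Proof⟩

Suppose otherwise. Let $\mathcal S$ be the set of pairs $(x,a)$ with $x$ stuck and $a$ satisfying (i) and (ii). The *density* of a set of pairs is its size divided by $q^n|A|$. Thus $\mathcal S$ has density at least $e^{-2s}$.

We will predict the positions of fewer and fewer points in thicker and thicker layers. In the end a single point is predicted, which contradicts the hypothesis on $(F_a)$.

A *guess of depth $h$* is a set $D\subset[n]\times\{0,\dots,h-1\}$. Its section at the face $j$ is written $D_j$, and its *size ratio* is $|D|/(nh)$.

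Let $Q=(p^1,\dots,p^k)$ be a tuple in $B_x$, with repetitions allowed. A *miss* of $D$ on $Q$ is a pair $(t,j)$ such that $p^t_j-x_j<h$ and $p^t_j-x_j\notin D_j$. We measure collisions outside $J(x)$ by

$$\Phi(x,Q)=\sum_{r=0}^R h_r^{-2}\,\big|\{(t,t',j):\ t\ne t',\ j\notin J(x),\ p^t_j-x_j<h_r,\ p^{t'}_j-x_j<h_r\}\big| .$$

Put $s_r=N_r/L^2$. We prove the following fact for $r=0,\dots,R$.

$(*_r)$ *There are a set $\mathcal S_r\subset\mathcal S$ of density at least $e^{-s_r}$ and, for every $x$, a guess $D^r(x)$ of depth $h_r$ and size ratio at most $\varepsilon_r$, with the following property. For every $(x,a)\in\mathcal S_r$ there is a $k_r$-tuple $Q$ from $Q_{x,a}$ on which $D^r(x)$ has at most $\varepsilon_rN_r$ misses, and*

$$\Phi(x,Q)\le2^r(T+1)L^8k_r^2\,n/q^2 . \tag{2}$$

For $r=0$, take $\mathcal S_0=\mathcal S$, noting that $s_0\ge2s$. Take $D^0(x)=J(x)\times\{0\}$ for stuck $x$, and the empty guess for other $x$. Since $L^4b^R/q<1$, every face at which a point of $Q_{x,a}$ has depth $0$ is heavy. So there are no misses.

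Choose the entries of $Q$ independently and uniformly from $Q_{x,a}$. No face outside $J(x)$ is heavy, so each summand of $\Phi$ has expectation at most $L^8k_0^2n/q^2$. Some tuple therefore satisfies (2).

Now assume $(*_r)$ with $r<R$. Write $h,k,N,\varepsilon$ for $h_r,k_r,N_r,\varepsilon_r$. We will use

$$gN\le nL^{6T}/b. \tag{3}$$

**(Step 1) A family that is almost closed under moving a face.**

Let $\mathcal Y_0$ consist of one triple $(x,a,Q)$ from $(*_r)$ for each pair in $\mathcal S_r$. Let $\mathcal Y_i$ consist of the triples $(y,a,Q)$ that have a *parent* $(x,a,Q)\in\mathcal Y_0$ such that

- $y\ge x$ coordinatewise,
- $y$ differs from $x$ in at most $i$ coordinates, and
- every entry of $Q$ lies in $B_y$.

Faces move only inward, so $|F_a\cap B_y|\le b^T$ whenever $(y,a)$ occurs. Consequently, for every $i$,

$$|\mathcal Y_i|\le b^{Tk}q^n|A|\le e^{2s_r}|\mathcal Y_0| .$$

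The families cannot double $\lfloor4s_r\rfloor$ times in succession. We fix $i$ with

$$i+1\le4s_r,\qquad |\mathcal Y_{i+1}|\le2|\mathcal Y_i| . \tag{4}$$

**(Step 2) Predicting a face from the preceding faces.**

For each $y$, let $\mathcal D(y)$ be the family of guesses

$$D^r(x)\cup\big(S\times\{0,\dots,h-1\}\big),$$

where $x$ differs from $y$ exactly on a set $S$ of at most $4s_r$ coordinates. Then $|\mathcal D(y)|\le(nq+1)^{4s_r}=e^{O(N/L)}$.

For a triple $(y,a,Q)$, let $z_j$ be the least depth of an entry of $Q$ at the face $j$ of $B_y$. Put $\sigma=\{(j,z_j):z_j<h\}$, and let $\sigma_{<j}$ be its part at faces before $j$. The *loss* of a set $E\subset\{0,\dots,h-1\}$ at the face $j$ is

$$f_j(E)=\mathbf 1[z_j<h,\ z_j\notin E]+(k/q)|E|\ \in[0,2].$$

If the triple lies in $\mathcal Y_{i+1}$, its parent supplies a guess $D\in\mathcal D(y)$ with

$$\sum_jf_j(D_j)\le\varepsilon N+(k/q)(\varepsilon nh+4s_rh)\le2\varepsilon N+4s_r .$$

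At the face $j$, give each $D\in\mathcal D(y)$ the weight $\exp(-\frac12\sum_{j'<j}f_{j'}(D_{j'}))$. Let $G_j$ be the set of depths that belong to $D_j$ for at least half of the total weight. This set depends only on $y$ and $\sigma_{<j}$, and we write it as $G_j(y,\sigma_{<j})$.

Let $\bar f_j$ be the weighted mean of $f_j(D_j)$. Then $f_j(G_j)\le2\bar f_j$. Since $e^{-u/2}\le1-u/4$ on $[0,2]$, passing the face $j$ multiplies the total weight by at most $e^{-f_j(G_j)/8}$. Comparing the final total weight with the weight of the best guess gives

$$\sum_jf_j(G_j)\le8\log|\mathcal D(y)|+4(2\varepsilon N+4s_r)\le9\varepsilon N \tag{5}$$

for every triple in $\mathcal Y_{i+1}$.

**(Step 3) Predicting a thicker layer.**

For $(y,a,Q)\in\mathcal Y_i$, define a guess $G'$ of depth $gh$ by

$$G'_j=\bigcup_{\substack{0\le u<g\\ y_j+uh\le q}}\Big(uh+G_j(y+uh\,\mathbf e_j,\ \sigma_{<j})\Big),$$

where $\mathbf e_j$ is the $j$-th unit vector. The guess $G'$ depends only on $(y,\sigma)$.

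Call $(j,u)$, with $0\le u<g$, *open* if $uh\le z_j$. In that case $(y+uh\,\mathbf e_j,a,Q)$ lies in $\mathcal Y_{i+1}$ and has the same $\sigma_{<j}$. Let $X(y,a,Q)$ be the sum, over all open $(j,u)$, of the loss $f_j(G_j)$ of this moved triple.

A given triple in $\mathcal Y_{i+1}$, together with a face $j$, arises in at most $g$ ways. By (4) and (5), the average of $X$ over $\mathcal Y_i$ is at most $18\varepsilon gN$. Thus at least half of the triples in $\mathcal Y_i$ have $X\le36\varepsilon gN$. We call these triples *successful*.

For a successful triple, the two terms of the loss give the following bounds.

- At most $36\varepsilon gN$ faces satisfy $z_j<gh$ and $z_j\notin G'_j$.
- The parts of $G'$ belonging to open pairs have total size at most $36\varepsilon gNq/k=36\varepsilon\,ngh$.

All other parts of $G'$ lie at faces with $z_j<gh$. By regularity at the parent and by (3), there are at most $gNL^2+4s_r=o(n)$ such faces. Hence $G'$ has size ratio at most $36\varepsilon+o(1)$. Regularity also gives $|\sigma|\le NL^2+4s_r\le2NL^2$.

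**(Step 4) Returning to the parent and taking fewer points.**

For each successful triple choose a parent $(x,a,Q)$, and let $S$ be the set of coordinates where $x$ and $y$ differ. Put

$$D'=G'\cup\big((S\cup J(x))\times\{0,\dots,gh-1\}\big).$$

Its size ratio is at most $38\varepsilon\le\varepsilon_{r+1}$.

Consider the misses of $D'$ on $Q$ in $B_x$. They occur only at faces outside $S\cup J(x)$, where depths in $B_x$ and $B_y$ agree. Faces with exactly one entry of depth less than $gh$ contribute at most $36\varepsilon gN$ misses. A face with $v\ge2$ such entries contributes at most $v(v-1)$. By (2) and (3), the latter faces together contribute at most

$$(gh)^2\,\Phi(x,Q)=O(L^8g^2N^2/n)=o(gN).$$

So $D'$ has at most $37\varepsilon gN$ misses.

Keep $k/b=k_{r+1}$ entries of $Q$, chosen uniformly without replacement. The expected number of misses is at most $37\varepsilon gN/b=37\varepsilon N_{r+1}$. The expected value of $\Phi$ is at most $b^{-2}\Phi(x,Q)$. By Markov's inequality, some choice is within a factor $2$ of both bounds. It meets the requirements of $(*_{r+1})$.

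It remains to have one guess for each $x$. A triple of $\mathcal Y_0$ is a parent of at most $(nq+1)^{4s_r}$ successful triples. Hence at least $\frac12(nq+1)^{-4s_r}|\mathcal S_r|$ pairs $(x,a)$ have received a guess $D'$. Choose one such guess for each of these pairs.

For given $x$, the guess is determined by $(y,\sigma)$. It therefore has at most $(nq+1)^{4s_r+2NL^2}$ possible values. Let $D^{r+1}(x)$ be the most frequent value, or the empty guess if there is none, and keep the pairs that received it. Their density is at least

$$e^{-O(NL^3)}\ge e^{-NL^4}=e^{-s_{r+1}} .$$

This proves $(*_{r+1})$.

**(Step 5) The contradiction.**

For $r=R$ the tuple is a single point. Write $h=h_R$ and $N=N_R=nh/q$. Let $U(x)$ be the set of points of $B_x$ on which $D^R(x)$ has at most $N/4$ misses. Then $F_a$ meets $U(x)$ for every $(x,a)\in\mathcal S_R$.

Call $x$ *wide* if at most $n/4$ of the side lengths $q-x_j+1$ are less than $h$. Since $h\le q/8$, Hoeffding's inequality shows that all but a fraction $e^{-n/32}$ of the points $x$ are wide.

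Let $x$ be wide and stuck. For a uniform point of $B_x$, misses at different faces are independent. Their expected number is at least

$$\big(\tfrac34nh-\varepsilon_Rnh\big)/q\ge N/2 .$$

Chernoff's inequality gives $|U(x)|\le e^{-N/16}V$. By the hypothesis of the lemma, $F_a$ meets $U(x)$ for at most $e^{s-N/16}|A|$ indices $a$. Therefore $\mathcal S_R$ has density at most

$$e^{-n/32}+e^{s-N/16}<e^{-N/L^2}.$$

This contradicts $(*_R)$. □

## 4. Finding a Long Gap

Lemma 1 needs evenly spread points, whereas the set $P$ in Theorem 2 is arbitrary. We first pass to a random subrectangle in which few points are concentrated. We then remove the points in groups, using a different value of $R$ for each group.

⟨Proof of Theorem 2⟩

**(Step 1) The random rectangle.**

For each *type* $R=0,\dots,T$, reserve $\beta_R=b^{T+1-R}$ blocks of $b^{R+3}$ coordinates. This uses exactly $d_0$ coordinates. When a type is under discussion, $n,q,s,h_r$ have the values given to them in Section 3.

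In a block of type $R$, divide every coordinate interval $[0,1)$ into $nq$ equal half-open intervals. Their products are the *cells* of the block. Choose $i_R\in[\beta_R]$ uniformly, and choose a factor in each block as follows. All random choices are independent.

- In each block before the $i_R$-th, take a uniformly random cell.
- In each block after the $i_R$-th, take all of $[0,1)^n$.
- The $i_R$-th block is *active*. In each of its coordinates choose uniformly a run of $q$ consecutive intervals. Identify the resulting cube of cells with $[q]^n$. Choose $x^R\in[q]^n$ uniformly, and take the union of the cells in $B_{x^R}$.

Let $B$ be the product of all these factors. Its volume is at least $\exp(-O(b^{T+4}L))$, so $M\,\mathrm{vol}(B)\ge b^T$.

For each $R$ and each $r\le R$, also draw an infinite sequence of independent uniform faces $j\in[n]$. A term $j$ of this sequence defines a *cut*. The cut removes the part of $B$ whose cell in the active block of type $R$ has depth less than $h_r$ at $j$. Let $B^*$ be the rectangle left after the first $\lceil q/(h_rL^2)\rceil$ cuts of each sequence. This construction does not involve $P$.

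A side of $B_{x^R}$ consists of $\ell$ intervals, with $\ell$ uniform in $[q]$, and

$$\mathbb E\min\{1,h/\ell\}\le h(1+\log q)/q. \tag{6}$$

One cut therefore removes an expected fraction $O(h_rL/q)$ of $B$. All the cuts together remove an expected fraction $O(1/L)$. Hence

$$\mathrm{vol}(B^*)\ge\mathrm{vol}(B)/2\quad\text{with probability }1-o(1). \tag{7}$$

**(Step 2) Few points are concentrated or irregular.**

Discard the points of $P$ with a coordinate equal to $1$, since they cannot lie in $B^*\times I$. A point lies *over* a rectangle $E\subset[0,1)^{d_0}$ if its first $d_0$ coordinates form a point of $E$. Let $Z(E)$ be the number of points of $P$ over $E$, divided by $M\,\mathrm{vol}(E)$.

Let $E_R$ be the factor of $B$ in the active block of type $R$. For a fixed point $p$ of that block and any set $\mathcal E$ of depth vectors,

$$\mathbb E\ \frac{\mathbf 1[p\in E_R,\ \text{the depth vector of its cell is in }\mathcal E]}{\mathrm{vol}(E_R)}\le4\,\mathbb P^*(\mathcal E). \tag{8}$$

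Under $\mathbb P^*$ the depths are independent. Each is obtained by choosing $\ell$ uniformly in $[q]$ and then a depth uniformly in $\{0,\dots,\ell-1\}$.

To check (8), consider one coordinate. A specified value of $\ell$ and a specified depth occur with probability at most $1/(q(nq-q+1))$. The side then has length $\ell/(nq)$. The quotient is at most $(1-1/n)^{-1}/(q\ell)$, and $(1-1/n)^{-n}\le4$.

For a uniformly random cell, the corresponding expectation of $\mathbf 1[p\in\text{cell}]/\mathrm{vol}(\text{cell})$ is $1$. Therefore $\mathbb EZ(B)\le\kappa$, where $\kappa=4^{T+1}$.

By (6), under $\mathbb P^*$ the expected number of depths below $h_r$ is $O(bh_rL)$. Chernoff's inequality shows that the $\mathbb P^*$-probability of irregularity is $O(e^{-b})$. Call a point over $B$ *irregular* if its cell is not regular in some active block.

Let $B^R$ be obtained from $B$ by replacing $E_R$ with the whole block. For a point $p$ over $B^R$, let $B^R[p]$ be obtained by replacing $E_R$ with the cell of $p$. Put $\tau=100(T+1)\kappa$. Call $p$ *$R$-dense* if $Z(B^R[p])>2\tau$.

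Put $C_1=800(T+1)\kappa$. We show that the following holds with probability at least $3/4$.

$(**)$ *Among the points over $B$, at most $C_1b^{R-T-1}M\mathrm{vol}(B)$ are $R$-dense for each $R$, and at most $b^{-T-1}M\mathrm{vol}(B)$ are irregular. Their total number is at most $C_1M\mathrm{vol}(B)$.*

By (8) and Markov's inequality, the last two assertions fail with probability at most $1/100+o(1)$.

For the first assertion fix $R$. Keep the factors of all other types as in $B$, and restrict type $R$ to random cells in its first $i$ blocks only. Let $Z_i$ be the resulting value of $Z$. Then $(Z_i)$ is a martingale with $\mathbb EZ_0\le\kappa$, and we may take $Z(B^R)=Z_{i_R-1}$. In particular, $\mathbb P(Z(B^R)>\tau)\le\kappa/\tau$.

Put $\psi(z)=\min\{z,\tau\}$. On the event $Z_{i-1}\le\tau$, the conditional expected decrease of $\psi$ equals the conditional expectation of $\max\{Z_i-\tau,0\}$. Elsewhere the decrease is nonnegative. Consequently,

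$$\mathbb E\psi(Z_{i-1})-\mathbb E\psi(Z_i)\ge\tfrac12\,\mathbb E\big[Z_i\,\mathbf 1[Z_{i-1}\le\tau,\ Z_i>2\tau]\big].$$

The left sides sum to at most $\kappa$.

Let $Y_R$ be the number of $R$-dense points over $B$, divided by $M\mathrm{vol}(B)$. Applying (8) conditionally on $B^R$ gives

$$\mathbb E\big[Y_R\,\mathbf 1[Z(B^R)\le\tau]\big]\le\frac4{\beta_R}\sum_{i=1}^{\beta_R}\mathbb E\big[Z_i\,\mathbf 1[Z_{i-1}\le\tau,\ Z_i>2\tau]\big]\le\frac{8\kappa}{\beta_R}.$$

Thus $Y_R>C_1/\beta_R$ has probability at most $2/(100(T+1))$. Summing over $R$ proves the claim about $(**)$.

**(Step 3) Windows.**

Put $K=b^T/(4(T+3)C_1)$. Let $W\ge1$ be the power of $2$ with

$$K/2<M\,\mathrm{vol}(B)/W\le K. \tag{9}$$

Divide the last coordinate into $W$ equal half-open *windows*.

If a point over $B$ is not $0$-dense, its *rank* is the largest $R$ for which it is not $R$-dense. A point of rank $R<T$ is $(R+1)$-dense. Call a window *good* if, among the points over $B$, it contains

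- at most $b^T$ points in total,
- at most $b^R$ points of rank $R$, for each $R$, and
- no $0$-dense or irregular point.

Under $(**)$, the respective average numbers per window are at most $C_1K$, $C_1Kb^{R-T}$ and $2C_1Kb^{-T-1}$. By Markov's inequality, at least half of the windows are good.

We now apply Lemma 1. Fix $R$, all choices defining $B$ except $x^R$, and one possible value of $W$. Let $A$ be the set of $W$ windows. Let $F_a$ consist of the cells in $[q]^n$ that contain a point over $B^R$ which lies in the window $a$ and is not $R$-dense.

Let $v$ be the common volume of the rectangles $B^R[p]$, and put $V=KW/(Mv)$. A cell belongs to $F_a$ for at most

$$2\tau Mv=2\tau KW/V\le e^s|A|/V$$

indices $a$. So the hypothesis of Lemma 1 holds.

We have $\mathrm{vol}(B)=v|B_{x^R}|$. If $x^R$ gives this value of $W$, then $|B_{x^R}|\le V$ by (9). As $x^R$ varies, there are at most $n\log_2q+2$ possible values of $W$. Since $s\ge L^2$, with probability $1-o(1)$ no $x^R$ is stuck for the value of $W$ that actually occurs.

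**(Step 4) Emptying a window.**

Fix $B$ such that $(**)$ holds and no $x^R$ is stuck. The sequences of cuts are still random. Start with the good windows as *candidates*, and treat the ranks $R=0,1,\dots,T$ in this order.

For a candidate $a$, let $Q_a$ initially be the set of cells, in the active block of type $R$, occupied by its points of rank $R$ over $B$. Then $Q_a\subset F_a\cap B_{x^R}$. Depths are always measured from the original $x^R$. Repeat the following procedure.

1. If at least half of the candidates have $Q_a=\emptyset$, keep only those and pass to the next rank. Otherwise discard those with $Q_a=\emptyset$.
2. Call $j$ *$r$-popular* if it is $r$-heavy for $Q_a$ for at least a fraction $1/(2(T+1)n)$ of the candidates. Choose $r$ for which at least $\varepsilon_0n/(T+1)$ faces are $r$-popular.
3. Read further in the sequence belonging to $(R,r)$ until an $r$-popular face appears. *Select* this cut. Keep only the candidates for which its face is $r$-heavy, and delete from each $Q_a$ the cells that the cut removes.

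We check that the choice in item 2 is always possible. Every selection removes at least one cell from each remaining $Q_a$. So there are at most $b^R$ selections for rank $R$. Each repetition reduces the number of candidates by a factor at most $4(T+1)n$. Including the earlier ranks, the number of candidates during rank $R$ is therefore at least

$$e^{-O(b^RL)}W\ge2e^{-s}W .$$

If no suitable $r$ existed, the set $J$ of all popular faces would have size at most $\varepsilon_0n$. At least half of the candidates would have all their heavy faces in $J$. These candidates are good windows, so they would satisfy (i) and (ii) of Lemma 1. Thus $x^R$ would be stuck, contrary to our choice of $B$.

A selection from the sequence $(R,r)$ multiplies every remaining $|Q_a|$ by at most $1-L^4h_r/q$. Hence the number of selections from this sequence is at most

$$1+\frac{qR\log b}{L^4h_r}=O\Big(\frac q{h_rL^3}\Big).$$

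Given the past, each selection needs on average at most $(T+1)/\varepsilon_0=O(1)$ readings. By Markov's inequality, with probability $1-O(1/L)$ no sequence is read beyond its first $\lceil q/(h_rL^2)\rceil$ terms. In that event, all selected cuts are among those defining $B^*$.

At least one candidate remains at the end. It is a good window, so each of its points over $B$ has a rank and has been removed by a selected cut. Its interior $I$ therefore satisfies $P\cap(B^*\times I)=\emptyset$. By (7) and (9),

$$\mathrm{vol}(B^*\times I)\ge\frac{\mathrm{vol}(B)}{2W}\ge\frac K{4M}.$$

The total probability of success is at least $3/4-o(1)\ge1/2$. This proves Theorem 2 with $\alpha=1/(16(T+3)C_1)$. □

## 5. What a Second Stage Gains

Let $e^{(2)}_d(m)$ be defined as in Definition 1, except that the $m$ points are drawn in two batches and the second batch may depend on the first answers. OHTSUKI *et al.* (2000) note that further stages make an algorithm more powerful. Theorem 1 lets us bound the gain from below.

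**Theorem 3** *For every fixed $d\ge2$ we have $\limsup_{m\to\infty}m\,e^{(2)}_d(m)\le\lambda_d$. Consequently, for each $\gamma\in(0,1)$ there is $\alpha'_\gamma>0$ such that, for all $d\ge2$ and all $m$ sufficiently large in terms of $d$,*

$$e_d(m)\ge\alpha'_\gamma\,d^{1-\gamma}\,e^{(2)}_d(m).$$

⟨Proof⟩

In the first stage use $m-\lceil m^{3/4}\rceil$ points of minimal dispersion $\delta$. By (1), $\delta\le(1+o(1))\lambda_d/m$. If none is positive, output the empty set. The error is then at most $\delta$.

Otherwise fix a positive point $z$, and put $\rho=m^{-1/2}$. Let $v_j$ be the true upper endpoint of $c$ in coordinate $j$. Let $v'_j$ be the largest $j$-th coordinate of a positive point. The part of $c$ beyond $v'_j$ has volume at most $\delta$.

On the line through $z$ in direction $j$, sample the positions $v'_j+m^{-2}(1+\rho)^i$, for $i\ge0$, that lie in $[0,1]$. The largest positive position now known is within $m^{-2}+\rho(v_j-v'_j)$ of $v_j$. The part of $c$ beyond it has volume at most $m^{-2}+\rho\delta$.

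Treat all $2d$ faces in this way, in one batch. This takes $O(dm^{1/2}\log m)\le m^{3/4}$ points for large $m$. The smallest rectangle containing all positive points has error at most $2d(m^{-2}+\rho\delta)=o(1/m)$.

This proves the first assertion. The second follows from (1) and from Theorem 1 with $\gamma/2$ in place of $\gamma$. □

## 6. Conclusion

For $d\ge2$ and $m\ge3d$, the inevitable error of 1-stage guessing of axis parallel rectangles is $(d/m)\Lambda^{1+o(1)}$, where $\Lambda=\min\{d,\log(m/d)\}$. Random points are nearly optimal for $m\le de^d$, and points of minimal dispersion are nearly optimal for larger $m$. For sufficiently large $m$, a second stage improves the error by a factor of at least $d^{1-o(1)}$.

The following problems remain open.

1. Remove the factor $\Lambda^{o(1)}$. In particular, decide whether $e_d(m)$ has the exact order $(d/m)\log(m/d)$ for $3d\le m\le de^d$.
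2. Determine the exact order in $d$ of $m\,e_d(m)$ for large $m$. Our bounds leave it between $d^{2-o(1)}$ and $O(d^2\log d)$.

## REFERENCES

BLACK, H., MAZUMDAR, A., SAHA, B. and SO, G. (2026) Query complexity of learning axis-aligned partitions, arXiv:2610.35495.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989) Learnability and the Vapnik-Chervonenkis dimension, *Journal of the ACM*, **36**, 929–965.

BUKH, B. and CHAO, T.-W. (2022) Empty axis-parallel boxes, *International Mathematics Research Notices*, **2022**, 13811–13828.

HAUSSLER, D. and WELZL, E. (1987) ε-nets and simplex range queries, *Discrete & Computational Geometry*, **2**, 127–151.

LITTLESTONE, N. and WARMUTH, M. K. (1994) The weighted majority algorithm, *Information and Computation*, **108**, 212–261.

OHTSUKI, M., MINATO, A. and OZAWA, S. (2000) A good sampling method for guessing rectangles in $[0,1]^2$, *Forma*, **15**, 339–345.

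PACH, J. and TARDOS, G. (2013) Tight lower bounds for the size of epsilon-nets, *Journal of the American Mathematical Society*, **26**, 645–658.

ROTE, G. and TICHY, R. F. (1996) Quasi-Monte-Carlo methods and the dispersion of point sequences, *Mathematical and Computer Modelling*, **23**, 9–23.

WENGIEL, N. (2026) A phase diagram for inverse dispersion, arXiv:2612.14836.
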